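# Self-Tuning in Bursts: Single-Output Linear Quadratic Tracking without Probing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for online data-enabled policy optimization (DeePO) rely on probing noise. We determine what happens without it for linear quadratic tracking (LQT) of single-input, single-output ARX plants with Gaussian noise and an unknown constant load. After one exciting batch collected under a stabilizing policy, the controller takes one small normalized DeePO step per sample, or applies the classical least-squares self-tuner. For almost every plant, with probability tending to one as the batch length grows through powers of two, the policy converges to the optimum, but its regret has no growth exponent. The limit points of $\log(\mathrm{regret})/\log t$ fill exactly the interval $[1/2,2/3]$. Learning takes place in bursts, at times satisfying $\tau_{i+1}=\tau_i^{2+o(1)}$. The same results hold for load-free regulation with at least two feedback gains.

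## I. Introduction

An adaptive controller learns from data that its own policy produces. A basic question is whether it reaches the optimal policy without deliberate experiments. For minimum-variance control, this question has a well-developed positive theory [1], [2]. Once the input is penalized, there is a continuum of wrong models that predict their own closed loops perfectly, and their controllers are generally suboptimal [3], [4]. Least-squares estimates converge for almost every plant, but this only guarantees identification of the closed loop [5]. In a static problem with one decision variable, they converge to a wrong limit with positive probability [6].

Adaptive LQ methods therefore bias the estimate [7], [8] or inject noise [9]. Both devices can attain regret of order $\sqrt t$ for the LQR, up to logarithms, and this order is minimax optimal [9]. Recent guarantees without continued probing require the optimal controller to be identifiable from its own closed loop [10], [11]. That property fails for the plants studied here.

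The same issue arises for DeePO [12]. Kang, Zhao and You [13] extended DeePO to offline LQT. They showed that it is a scaled model-based gradient method, proved linear convergence, and left the online problem open. Kang and You [14] analyzed an online version under persistent excitation supplied by probing noise. In a tracking task, that noise disturbs the very output being held at its setpoint.

This paper studies the loop with the probing switched off. The plant is a single-input, single-output ARX system with Gaussian noise, the policy has at least two entries, and the DeePO stepsize is suitably small. Our contributions are as follows. Both hold with probability tending to one as the initial exciting batch grows.

- Under an explicit regularity condition, which holds for almost every plant, online DeePO and the least-squares self-tuner identify the plant and converge to the optimal policy. Up to logarithms, the error is at most $t^{-1/6}$ and the regret is at most $t^{2/3}$ (Theorem 1).
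- For almost every plant, with batch lengths that are powers of two, these exponents are sharp. The information in the data alternates between long plateaus and sudden bursts, and the regret oscillates forever between $t^{1/2+o(1)}$ and $t^{2/3+o(1)}$ (Theorem 2).

The loop remains stable during these bursts, unlike in the bursting phenomenon of [15].

Section II formulates the problem. Section III proves the two theorems, Section IV gives an example, and Section V concludes. The lemmas are proved in the Appendix.

**Notation.** Policies and parameters are row vectors. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. We write $a=\tilde O(b)$ if $\|a\|\le C(\log t)^Cb$, where $t$ is the largest time involved, and $a\approx b$ if also $b=\tilde O(a)$. Constants depend on the plant and the design, but not on time or on the batch length $t_0$. "W.h.p." means on one event, valid for all times, whose probability tends to one as $t_0\to\infty$. We always take $t_0$ large. A *dyadic* number is a power of two.

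## II. Data-driven formulation of adaptive linear quadratic tracking

### A. The model-based LQT problem

Fix $n_a,n_b\ge1$ and let $x_t=(y_t,\dots,y_{t-n_a+1},u_{t-1},\dots,u_{t-n_b+1})^\top$. The plant is
$$y_{t+1}=\beta u_t+\alpha z_t+w_t,\tag{1}$$
where $u_t,y_t$ are scalar, the $w_t\sim\mathcal N(0,\sigma^2)$ are independent, $\sigma>0$, and $\vartheta=(\beta,\alpha)$ is unknown. We treat two cases together.

- *Tracking:* $z_t=(x_t^\top,1)^\top$, the last entry of $\alpha$ is a load $d$, and the setpoint $\delta$ is arbitrary.
- *Regulation:* $z_t=x_t$ and $d=\delta=0$.

We assume $p:=\dim z_t\ge2$. This excludes only first-order regulation.

In state-space form, $x_{t+1}=Ax_t+Bu_t+E(d+w_t)$, where $E$ is the first unit vector. A policy is $u_t=\theta z_t$, with $\theta=[K\ \ l]$ in tracking and $\theta=K$ in regulation. Its cost $J(\theta;\vartheta)$ is the stationary mean of $(y_t-\delta)^2+Ru_t^2$, where $R>0$.

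For a stabilizable plant, let $P$ be the stabilizing Riccati solution for the weights $EE^\top$ and $R$, and put $H=R+B^\top PB$. The optimal policy $\theta^\circ(\vartheta)$ is analytic in $\vartheta$ and is given by
$$K=-H^{-1}B^\top PA,\qquad l=-H^{-1}B^\top(I-A-BK)^{-\top}(PEd-E\delta).\tag{2}$$
Let $\Phi(\theta;\vartheta)$ be the stationary second moment of $z_t$. Completing the square gives
$$J(\theta;\vartheta)-J(\theta^\circ;\vartheta)=H(\theta-\theta^\circ)\Phi(\theta;\vartheta)(\theta-\theta^\circ)^\top.\tag{3}$$
For the true plant, write $\theta^*=\theta^\circ(\vartheta)$ and $\Phi=\Phi(\theta^*;\vartheta)$.

### B. Indirect and direct adaptive updates

Starting from $x_0=0$, a batch is collected for $t<t_0$ with $u_t$ equal to $\theta^{\rm in}z_t$ plus independent standard Gaussian noise. For $t\ge t_0$ the input is exactly $u_t=\theta_tz_t$. Let $\mathcal F_t$ be the history up to $(y_t,u_t)$.

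Put $\phi_t=(u_t,z_t^\top)^\top$ and $V_t=\sum_{k<t}\phi_k\phi_k^\top$. The least-squares estimate is $\hat\vartheta_t=(\sum_{k<t}y_{k+1}\phi_k^\top)V_t^{-1}$, and $\hat\theta_t=\theta^\circ(\hat\vartheta_t)$. The *indirect* update is the classical self-tuner
$$\theta_t=\hat\theta_t.\tag{4}$$

The *direct* update starts from the offline optimum $\theta_{t_0}=\hat\theta_{t_0}$. It uses the covariance parameterization of [12], [13], with $z_t$ in place of the state so that the load is covered. At time $t$, let $\Lambda=V_t/t$ have first row $\overline U$ and remaining rows $\overline Z$, and let $\overline X_1=t^{-1}\sum_{k<t}x_{k+1}\phi_k^\top$. Let $J_t(\xi)$ be the cost of the loop $x^+=\overline X_1\xi z+Ew$, $u=\overline U\xi z$. With $\Pi=I-\overline Z^\dagger\overline Z$ and the positive scalar $M=\overline U\Pi\overline U^\top$, set
$$\xi=\Lambda^{-1}\begin{bmatrix}\theta_{t-1}\\ I\end{bmatrix},\qquad \theta_t=\overline U\Big(\xi-\frac{\eta}{M}\Pi\nabla J_t(\xi)\Big).\tag{5}$$
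Whenever an update is undefined, the previous policy is kept.

**Assumption 1.** The policy $\theta^{\rm in}$ stabilizes the plant. If (5) is used, then $0<\eta<1/(H\|\Phi\|)$.

On $\{\overline Z\xi=I\}$ we have $J_t(\xi)=J(\overline U\xi;\hat\vartheta_t)$. As in [13, Lemma 3], the chain rule turns (5) into $\theta_t=\theta_{t-1}-\eta\nabla J(\theta_{t-1};\hat\vartheta_t)$. By (3), the Hessian at the true optimum is $2H\Phi$. If $\Phi\succ0$, there is therefore $\lambda<1$ such that both updates satisfy
$$\|\theta_t-\hat\theta_t\|\le\lambda\|\theta_{t-1}-\hat\theta_t\|\tag{6}$$
whenever $(\theta_{t-1},\hat\vartheta_t)$ is near $(\theta^*,\vartheta)$. The regret is
$$\mathrm{Reg}_t=\sum_{k=t_0}^{t-1}\big(J(\theta_k;\vartheta)-J(\theta^*;\vartheta)\big).$$

### C. Regular plants

Define $v\in\mathbb R^{1\times p}$ and $\Gamma\in\mathbb R^{p\times p}$ by
$$\theta^\circ(\beta+b,\ \alpha-b\theta^*+g)=\theta^*+bv+g\Gamma+O(b^2+\|g\|^2).\tag{7}$$
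The perturbation $b$ is invisible under the policy $\theta^*$. We call the plant *regular* if
$$\Phi\succ0,\qquad v\ne0,\qquad \operatorname{rank}\Gamma\ge2.$$
The condition $v\neq0$ says that the invisible error changes the optimal policy.

**Lemma 1.** Lebesgue-almost every stabilizable plant (1) is regular.

From now on, the plant is regular and Assumption 1 holds.

## III. Self-tuning without probing

We first reduce the adaptive loop to one fast scalar variable. We then bound the growth of information from below and from above.

### A. Coordinates for the adaptive loop

Let $Z_t=\sum_{k<t}z_kz_k^\top$, and define
$$\bar\theta_t=\Big(\sum_{k<t}u_kz_k^\top\Big)Z_t^{-1},\qquad S_t=\sum_{k<t}(u_k-\bar\theta_tz_k)^2,\qquad g_t=\Big(\sum_{k<t}w_kz_k^\top\Big)Z_t^{-1}.$$
Here $\bar\theta_t$ is the average past policy. Since $1/S_t=(V_t^{-1})_{11}$, the quantity $S_t$ measures the information about $\beta$. For every $\theta$,
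$$\sum_{k<t}(u_k-\theta z_k)^2=S_t+(\theta-\bar\theta_t)Z_t(\theta-\bar\theta_t)^\top.\tag{8}$$
With $b_t=\hat\beta_t-\beta$, the normal equations give
$$\hat\vartheta_t=(\beta+b_t,\ \alpha-b_t\bar\theta_t+g_t).\tag{9}$$

For $t\ge t_0$, put
$$D_t=\theta_t-\bar\theta_t,\quad e_t=D_tz_t,\quad h_t=z_t^\top Z_t^{-1}z_t,\quad L_t=\sum_{k=t_0}^{t-1}|e_k|.$$
The recursive least-squares formulas become
$$\begin{gathered}\bar\theta_{t+1}=\bar\theta_t+e_tz_t^\top Z_{t+1}^{-1},\qquad S_{t+1}=S_t+\frac{e_t^2}{1+h_t},\\ b_{t+1}=b_t+\kappa_t(w_t-b_te_t-g_tz_t),\qquad \kappa_t=\frac{e_t}{(1+h_t)S_{t+1}}.\end{gathered}\tag{10}$$

By the implicit function theorem, the equation $\gamma=\theta^\circ(\beta+b,\alpha-b\gamma)$ defines a smooth curve $\gamma(b)$ with $\gamma(0)=\theta^*$ and $\gamma'(0)=v$. Its points are the self-confirming policies of [3], [4].

Invert the map $b\mapsto(\gamma(b)-\theta^*)v^\top$ near zero and apply a cutoff. This gives a smooth scalar function $\pi$ on $\mathbb R^{1\times p}$, with bounded derivatives and small values, such that $\pi(\gamma(b))=b$ for small $b$. Set
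$$\psi(\theta)=\theta-\gamma(\pi(\theta)),\qquad X_t=b_t-\pi(\bar\theta_t).$$
Thus $X_t$ measures displacement along the curve, and $\psi$ measures displacement from it. By (10),
$$X_{t+1}=X_t+\mu_t+\kappa_tw_t,\qquad |\mu_t|\le|\kappa_t||b_te_t+g_tz_t|+C|e_t|\,\|Z_{t+1}^{-1}z_t\|,\tag{11}$$
where $\mu_t$ and $\kappa_t$ are $\mathcal F_t$-measurable.

### B. Convergence to the optimal policy

Let $T^*$ be the first $t\ge t_0$ with $S_t<t^{1/4}$, and let $\rho_t=\|D_t\|+t^{-3/4}$.

**Lemma 2 (Basic bounds).** W.h.p., the following hold for $t_0\le t\le T^*$.

(a) We have $z_t=\tilde O(1)$, $Z_t\asymp tI$, $\|\bar\theta_t\|\lesssim1$ and $t_0\lesssim S_t\lesssim t$. Moreover, $g_t=\tilde O(t^{-1/2})$ and $|b_t|+\|\theta_t-\theta^*\|=\tilde O(S_t^{-1/2})$.

(b) We have $\theta_t-\hat\theta_t=\tilde O(\min\{S_t^{-1},t^{-1/4}\rho_t\})$. If $t<T^*$, then $D_{t+1}-D_t=\tilde O(t^{-1/4}\rho_t)$.

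(c) If $n\le t$ and $t+n\le T^*$, then $\sum_{k=t}^{t+n-1}z_kz_k^\top=n\Phi+\tilde O(\sqrt n+nt^{-1/9})$. Hence $Z_t/t=\Phi+\tilde O(t^{-1/9}+t_0/t)$.

(d) We have $\sum_{k=t_0}^{t-1}\|D_k\|=\tilde O(L_t+t^{1/4})$.

(e) We have $\theta_t-\gamma(b_t)=\tilde O(t^{-1/2}+t^{-1/8}\|D_t\|)$, and
$$|X_t|\lesssim\|D_t\|+\tilde O(t^{-1/2}),\qquad \|D_t\|\lesssim|X_t|+\|\psi(\bar\theta_t)\|+\tilde O(t^{-1/2}).$$

The next two lemmas pull in opposite directions. Sustained movement of the policy must produce information. Yet the policy cannot stay still, because the single variable $b_t$ cannot cancel fluctuations of $g_t\Gamma$ in two directions.

**Lemma 3 (Movement produces information).** W.h.p., $L_t^2=\tilde O\big(S_t^{3/2}(L_t+\sqrt t)\big)$ for $t_0\le t\le T^*$.

**Lemma 4 (Movement is unavoidable).** W.h.p., $\sqrt t=\tilde O(L_t)$ for $4t_0^2\le t\le T^*$.

**Theorem 1.** Let the plant (1) be regular and let Assumption 1 hold. Under either (4) or (5), w.h.p. and for all $t\ge t_0$,
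$$t^{1/3}=\tilde O(S_t),\qquad \|\hat\vartheta_t-\vartheta\|+\|\theta_t-\theta^*\|=\tilde O(t^{-1/6}),\qquad \mathrm{Reg}_t=\tilde O(t^{2/3}).$$

*Proof.* For $t\le4t_0^2$ we have $S_t\gtrsim t_0\gtrsim\sqrt t$. For $4t_0^2\le t\le T^*$, Lemmas 3 and 4 give $L_t=\tilde O(S_t^{3/2})$, and hence $\sqrt t=\tilde O(S_t^{3/2})$. For large $t_0$ this excludes $S_t<t^{1/4}$, so $T^*=\infty$. The remaining claims follow from Lemma 2(a), (9) and (3). ∎

Let $\Omega$ be the event on which Lemmas 2–4 and the concentration bounds at the start of the Appendix hold. On $\Omega$, Theorem 1 and Lemmas 2(d) and 3 also give
$$L_t+\sum_{k=t_0}^{t-1}\|D_k\|=\tilde O(S_t^{3/2})\qquad\text{for all }t\ge t_0.\tag{12}$$

### C. Plateaus and bursts

The average policy stays close to the self-confirming curve, so $X_t$ controls the whole displacement.

**Lemma 5.** On $\Omega$, $\ \|D_t\|\lesssim|X_t|+\tilde O\big((\sqrt t+S_t^{13/9})/t\big)$.

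By (11), $X_t$ then behaves like a scalar martingale that slows down near zero. It stays there for a very long time.

**Lemma 6 (Plateau).** For every $\varepsilon\in(0,1/100]$ there are $\varepsilon_1\in(0,\varepsilon/4]$, $c>0$ and $s_0$, independent of $t_0$, with the following property. Let $s\ge s_0$, $t_1=\lceil s^{2-\varepsilon_1}\rceil\ge t_0$ and $t_3=\lfloor s^{3-3\varepsilon}\rfloor$. On $\Omega$, outside an event of probability at most $s^{-c}$, the conditions
$$s\le S_{t_1}\le4s,\qquad |X_{t_1}|\le s^{-1/2-\varepsilon}$$
imply $S_t\le5s$ and $|X_t|\le s^{-1/2-\varepsilon_1/2}$ for all $t\in[t_1,t_3]$.

Let $G_t=\sum_{k<t}(u_k-\theta^*z_k)^2$. Call $\tau\ge t_0$ a *burst time* if $S_\tau\ge\sqrt\tau$ and $G_\tau\ge\tau^{3/5}$. A burst sets up the hypotheses of Lemma 6.

**Lemma 7 (Settling).** On $\Omega$, let $\tau$ be a burst time and $r=G_\tau$. Then $S_{2\tau}\gtrsim r$, and $G_t=r+\tilde O(r^{5/6}+t/r)$ for $t\ge\tau$. For fixed $\varepsilon_1>0$ and large $r$,
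$$S_t=(1+o(1))r,\qquad X_t=\tilde O(r^{-7/12})\qquad\text{for } r^{23/12}\le t\le r^{2-\varepsilon_1}.$$

Finally, the estimate is not much more accurate than its information allows.

**Lemma 8.** Fix $\theta^{\rm in},\eta,\sigma,R,\delta$ and the update rule, and let $t_0$ be dyadic. For almost every plant satisfying Assumption 1, w.h.p. $|b_t|\ge S_t^{-1/2}(\log t)^{-3}$ at all dyadic $t\ge t_0$.

**Theorem 2.** Fix $\theta^{\rm in},\eta,\sigma,R,\delta$ and one of the updates (4), (5). For Lebesgue-almost every plant (1) with $p\geq2$ that satisfies Assumption 1, the following holds with probability tending to one as $t_0\to\infty$ through powers of two. There are times $\tau_i\uparrow\infty$ and levels $r_i$ such that, as $i\to\infty$:

1. $\tau_{i+1}=\tau_i^{2+o(1)}$ and $r_i=\tau_i^{2/3+o(1)}$;
2. $S_t\asymp r_i$ for $2\tau_i\le t\le\tau_{i+1}^{1-o(1)}$;
3. $\mathrm{Reg}_t\approx r_i+t/r_i$ for $\tau_i\le t\le\tau_{i+1}$.

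Consequently, the set of limit points of $\log\mathrm{Reg}_t/\log t$ is exactly $[1/2,2/3]$.

*Proof.* By Lemma 1 we may assume regularity. Intersect $\Omega$ with the event of Lemma 8, and with the event that the implication in Lemma 6 holds for $\varepsilon=1/100$ and all dyadic $s$ with $t_1\ge t_0$. The intersection has probability tending to one. By Borel–Cantelli, after removing a null set, the implication also holds for each smaller rational $\varepsilon$ and all large dyadic $s$.

The time $\tau_0=t_0$ is a burst time. Given a burst time $\tau_i$, put $r=r_i=G_{\tau_i}$ and
$$\tau_{i+1}=\min\{t\ge r^{5/2}:S_t\ge\sqrt t\}.$$

*The plateau.* Choose dyadic $s$ with $3s/2\le r<3s$. Lemma 7 verifies the hypotheses of Lemma 6. Hence $S_t\asymp r$ on $[2\tau_i,t_3]$, and $\tau_{i+1}>t_3\asymp r^{3-3\varepsilon}$.

At dyadic $t\in[t_1,t_3]$, Lemmas 2 and 8 give $|b_t|\approx r^{-1/2}$, while $|X_t|$ is smaller by a power of $r$. Since $\pi(\bar\theta_t)=b_t-X_t$, $\pi(\theta^*)=0$ and $\pi$ is Lipschitz,
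$$\|\bar\theta_t-\theta^*\|\gtrsim r^{-1/2}(\log r)^{-3}.\tag{13}$$

Let $t_4$ be the dyadic time in $[r^{5/2},2r^{5/2})$. By (12), $L_k=\tilde O(r^{3/2})$ for $k\le t_3$, and $L_k=\tilde O(k^{3/4})$ for $t_3<k\le\tau_{i+1}$. Summing the first recursion in (10) over dyadic intervals gives
$$\bar\theta_t-\bar\theta_{t_4}=\tilde O(r^{-1}+t_3^{-1/4})\qquad(t_4\le t\le\tau_{i+1}),$$
with logarithms of $r$ only. Thus (13) holds throughout $[t_4,\tau_{i+1}]$.

*The next burst.* Let $t=\lceil r^3(\log r)^{C_1}\rceil$ with $C_1$ large, and suppose $\tau_{i+1}>2t$. By Theorem 1 and (13), $\|D_k\|\gtrsim r^{-1/2}(\log r)^{-3}$ on $[t,2t)$. The sum of these terms is at least $t^{5/6-o(1)}$, whereas (12) bounds it by $\tilde O(t^{3/4})$. This contradiction shows that
$$r^{3-3\varepsilon}\lesssim\tau_{i+1}=\tilde O(r^3).\tag{14}$$

Now $G_t$ is nondecreasing and at least $r$ for $t\ge\tau_i$. Together with (8), (13) and Lemma 7, this gives
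$$G_t\approx r+t/r\qquad(\tau_i\le t\le\tau_{i+1}).\tag{15}$$
In particular, $r_{i+1}\approx\tau_{i+1}/r_i$, which exceeds $\tau_{i+1}^{3/5}$ by (14). So $\tau_{i+1}$ is a burst time, and the construction continues with $r_i\to\infty$.

*The exponents.* Each rational $\varepsilon\le 1/100$ can be used for all large $i$. Hence $\tau_{i+1}=r_i^{3+o(1)}$ and $r_{i+1}=r_i^{2+o(1)}$. This proves claims 1 and 2.

By (3), $\mathrm{Reg}_t\asymp\sum_{k=t_0}^{t-1}\|\theta_k-\theta^*\|^2$. Therefore $G_t-G_{t_0}=\tilde O(\mathrm{Reg}_t)$, and (15) gives the lower bound in claim 3. For the upper bound, Lemma 2(a) gives $\mathrm{Reg}_t=\tilde O(\sum_{k=t_0}^{t-1}1/S_k)$. A completed cycle $j$ contributes $O(\sqrt{\tau_j}+\tau_{j+1}/r_j)=\tilde O(r_{j+1})$ to this sum, and the current cycle contributes $O(r_i+t/r_i)$. There are $O(\log t)$ cycles, so claim 3 follows.

Finally, $r_i+t/r_i\ge2\sqrt t$, with equality at $t=r_i^2$. The lower limit of $\log\mathrm{Reg}_t/\log t$ is therefore $1/2$. The upper limit is $2/3$, by Theorem 1 and the values at $t=\tau_i$. Successive values of the ratio differ by $o(1)$, so every intermediate value is a limit point. ∎

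## IV. An example

Consider the tracking problem for $y_{t+1}=ay_t+\beta u_t+d+w_t$ with $a\beta\ne0$. The optimal closed-loop pole is $a_c=aR/H\neq0$. The optimal gain satisfies
$$RK=-\beta Pa_c,\qquad P=\frac{1+RK^2}{1-a_c^2}.$$
Differentiating these equations and (2) gives
$$v_1=-\frac{Pa_c}{H},\qquad \frac{\partial K}{\partial a}=-\frac{\beta P(1+a_c^2)}{H(1-a_c^2)},\qquad \frac{\partial K}{\partial d}=0,\qquad \frac{\partial l}{\partial d}=-\frac{\beta P}{H(1-a_c)}.$$
Also $\Phi\succ0$, so every such plant is regular.

For almost all of these plants, Theorem 2 gives the following cycle after a late burst at time $\tau$. The entries are asymptotic orders up to factors $t^{o(1)}$, not simulation results.

| Time $t$ | Information $S_t$ | Regret |
|---|---|---|
| $2\tau$ | $t^{2/3}$ | $t^{2/3}$ |
| $\tau^{4/3}$ | $t^{1/2}$ | $t^{1/2}$ |
| $\tau^{2-o(1)}$, at the end of the plateau | $t^{1/3}$ | $t^{2/3}$ |

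Only $(1+o(1))\log_2\log t$ cycles occur up to time $t$.

## V. Conclusion

For almost every single-input, single-output plant (1) with $p\ge2$, a long exciting batch suffices, with high probability, for online DeePO and the least-squares self-tuner to reach the optimal LQ policy without further probing. The self-confirming models do not trap the loop, but they delay it enough to produce regret $t^{2/3+o(1)}$ infinitely often.

The analysis needs a stabilizing initial policy and white Gaussian noise, and we have not optimized the logarithmic factors. It does not cover arbitrary initial data, colored noise, or plants with several outputs.

## Appendix: Proofs

We use four standard facts, each of which holds w.h.p.

**(P1)** We have $V_{t_0}\asymp t_0I$ and $\|z_{t_0}\|\le\log t_0$. The batch is a stable Gaussian system, and its limiting regressor moment is positive definite because every input and output has a fresh innovation.

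**(P2)** Let $z_t^*$ be the stationary trajectory under $\theta^*$, driven by the same noise extended to negative times. Then $|w_t|,\|z_t^*\|\le\log t$ for $t\ge t_0$, and
$$\Big\|\sum_{k=t}^{t+n-1}z_k^*z_k^{*\top}-n\Phi\Big\|\le\sqrt n\log^2(t+n)\qquad(t\ge t_0,\ n\ge1).$$
This follows from Gaussian tails, the Hanson–Wright inequality [16] and a union bound, since $z^*$ has summable autocovariances.

**(P3)** By [17, Theorem 1], for all $t$,
$$\Big\|(I+V_t)^{-1/2}\sum_{k<t}\phi_kw_k\Big\|^2\le\sigma^2\log\det(I+V_t)+2\sigma^2\log t_0.$$

**(P4)** For an adapted sequence $f_k$, the probability that a partial sum $\sum f_kw_k$ reaches modulus $x$ while $\sum f_k^2\le y$ is at most $2e^{-x^2/(2\sigma^2y)}$. Take a union bound over starting times and dyadic $y$. Outside probability $e^{-c\log^2\tau}$,
$$\Big|\sum f_kw_k\Big|\le\log\tau\,\Big(\sum f_k^2+\tau^{-10}\Big)^{1/2}$$
on every subinterval of $[t_0,2\tau]$ with $\sum f_k^2\le\tau^{10}$. We use this for $O(\log\tau)$ sequences at each dyadic $\tau\ge t_0/2$.

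### A. Proof of Lemma 1

Write the plant as $\mathcal A(q)y_{t+1}=\mathcal B(q)u_t+d+w_t$, where $q$ is the delay. It is stabilizable exactly when $\mathcal A$ and $\mathcal B$ have no common zero in $|q|\le1$. The substitution $q\mapsto cq$, $c\in[0,1]$, preserves this property and leads to $\mathcal A=1$, $\mathcal B=\beta$. So the stabilizable plants form a connected open set.

Each regularity condition is the nonvanishing of an analytic function on this set. It therefore suffices to find one example for each.

For $\Phi\succ0$, take $y_{t+1}=ay_{t-n_a+1}+\beta u_t+w_t$ with $a\beta\ne0$. This consists of interleaved first-order problems, so the optimal input is $u_t=ky_{t-n_a+1}+\text{const}$ with $k\ne0$. Up to scaling and constants, the entries of $x_t$ are distinct lags of $y$. Their covariance is positive definite.

For $v\ne0$, take the first-order plant of Section IV, with zero coefficients on older lags. The perturbation $(b,-b\theta^*)$ keeps it first-order, and $v_1\ne0$.

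For the rank, take $\beta\ne0$ and $\alpha=0$. Comparison with the zero input shows that $P=EE^\top+O(\|\alpha\|^2)$ nearby. By (2), $\Gamma$ is then triangular with all diagonal entries equal to $-\beta/(R+\beta^2)$. Its rank is $p\ge2$. ∎

### B. Proof of Lemma 2

We use induction on the hypothesis $\|\theta_k-\theta^*\|\le k^{-1/9}$ for $t_0\le k<t$. These policies share a quadratic Lyapunov function. By (P1) and (P2), $z_k=\tilde O(1)$ for $k\le t$. Moreover, $z_k-z_k^*$ is $\tilde O(k^{-1/9})$ plus a geometrically decaying transient.

This gives (c) up to time $t$, and hence $Z_t\asymp tI$ and $\|V_t\|\lesssim t$. It follows that $\|\bar\theta_t\|\lesssim1$ and $t_0\lesssim S_t\lesssim t$. By (P3) and $V_t\succeq I$,
$$S_tb_t^2+g_tZ_tg_t^\top=(\hat\vartheta_t-\vartheta)V_t(\hat\vartheta_t-\vartheta)^\top\lesssim\log t.$$
Thus $\hat\vartheta_t-\vartheta=\tilde O(S_t^{-1/2})=\tilde O(t^{-1/8})$.

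Block inversion gives $\|V_k^{-1}\phi_k\|\lesssim|e_k|/S_k+\|z_k\|/k$. The least-squares recursion therefore yields
$$\hat\theta_{k+1}-\hat\theta_k=\tilde O(\|D_k\|/S_k+1/k).\tag{16}$$
By (6), the lag $\ell_k=\|\theta_k-\hat\theta_k\|$ satisfies $\ell_{k+1}\le\lambda(\ell_k+\|\hat\theta_{k+1}-\hat\theta_k\|)$, with $\ell_{t_0}=0$. Since $\|D_k\|\lesssim1$ and $S_{k+1}/S_k=1+\tilde O(k^{-1/4})$, we get $\ell_t=\tilde O(1/S_t)$. This closes the induction and proves (a) and (c).

For (b), both (16) and $\bar\theta_{k+1}-\bar\theta_k$ are bounded by $\omega_k\rho_k$, where $\omega_k=k^{-1/4}(\log k)^C$. Suppose $\ell_k\le2\omega_k\rho_k/(1-\lambda)$. Then $\|D_{k+1}-D_k\|\lesssim\omega_k\rho_k$, so $\rho_{k+1}/\rho_k=1+O(\omega_k)$. The lag recursion now gives the same bound on $\ell_{k+1}$. This proves (b).

For (d), split time into consecutive *blocks*, where the block starting at $j$ has length $n=\lceil j^{1/9}\rceil$. On a complete block, (b) and (c) give
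$$D_k-D_j=\tilde O(j^{-5/36}\rho_j),\qquad \frac1n\sum_kz_kz_k^\top=\Phi+\tilde O(j^{-1/18}).\tag{17}$$
Hence $n\|D_j\|^2\lesssim\sum_k|D_jz_k|^2=\tilde O(\|D_j\|\sum_k|D_jz_k|)$. Replacing $D_j$ by $D_k$ and absorbing the error yields $\sum_k\|D_k\|=\tilde O(\sum_k|e_k|+nj^{-3/4})$. Summing proves (d), since the last incomplete block contributes $O(t^{1/9})$.

For (e), compare (9) with the definition of $\gamma$ to get
$$\|\hat\theta_t-\gamma(b_t)\|\lesssim\|g_t\|+|b_t|\big(\|D_t\|+\|\theta_t-\gamma(b_t)\|\big).$$
With (b), this proves the first bound. The other two follow from $X_t=\pi(\gamma(b_t))-\pi(\bar\theta_t)$ and
$$D_t=[\theta_t-\gamma(b_t)]+[\gamma(b_t)-\gamma(\pi(\bar\theta_t))]-\psi(\bar\theta_t).\qquad∎$$

### C. Proof of Lemma 3

For dyadic $\tau$ and $s$, let $\mathcal I$ be the interval of times $k\in[\tau,2\tau)\cap[t_0,t)$ with $s\le S_k<2s$. Sums below run over $\mathcal I$. We claim that
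$$\sum\frac{e_k^2}{\|D_k\|+\tau^{-1/2}}=\tilde O(s^{3/2}).\tag{18}$$
By (10), $\sum e_k^2\lesssim s$. This proves (18) if $s^2>\tau$, so assume $s^2\le\tau$.

On $\mathcal I$ we have $|\kappa_k|\asymp|e_k|/s$ and $\sum|e_k|\lesssim\sqrt{s\tau}$. By (11),
$$\sum|\mu_k|=\tilde O\Big(s^{-3/2}\sum e_k^2+\Big(\frac1{s\sqrt\tau}+\frac1\tau\Big)\sum|e_k|\Big)=\tilde O(s^{-1/2}).$$
The net change of $X$ over $\mathcal I$ is also $\tilde O(s^{-1/2})$. Indeed, $b_k=\tilde O(s^{-1/2})$, and $\bar\theta_k$ moves by $\tilde O(\sqrt{s/\tau})$.

We now use a discrete form of Tanaka's formula. Let $f''(x)=(x^2+1/\tau)^{-1/2}$ and $f'(0)=0$, so that $f'=\tilde O(1)$ on the range of $X$. By (P4), $\sum f'(X_k)\kappa_kw_k=\tilde O(s^{-1/2})$. Consequently,
$$\sum\big[f(X_{k+1})-f(X_k)-f'(X_k)(X_{k+1}-X_k)\big]=\tilde O(s^{-1/2}).$$
Each bracket is at least $(X_{k+1}-X_k)^2/\big(2(|X_k|+|X_{k+1}|+\tau^{-1/2})\big)$. By Lemma 2(b) and (e), this denominator is $\tilde O(\|D_k\|+\tau^{-1/2})$. Thus $\sum a_k\chi_k=\tilde O(s^{-1/2})$, where
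$$a_k=\frac{\kappa_k^2}{\|D_k\|+\tau^{-1/2}},\qquad \chi_k=\mathbf 1\{|\mu_k+\kappa_kw_k|\ge\sigma|\kappa_k|/2\}.$$

We have $\mathbb E[\chi_k\mid\mathcal F_k]\ge1/2$. Also $a_k=\tilde O(s^{-2})$ on the event of Lemma 2, so we may truncate $a_k$ at $s^{-1/2}$. Then $\exp\big(\sqrt s\sum a_k(1/4-\chi_k)\big)$ is a supermartingale. Outside probability $e^{-\log^2\tau}$, uniformly in $t$,
$$\sum a_k\le4\sum a_k\chi_k+4s^{-1/2}\log^2\tau.$$
This proves (18).

Sum (18) over the $O(\log^2t)$ relevant pairs $(\tau,s)$ and apply Cauchy–Schwarz:
$$L_t^2\le\tilde O(S_t^{3/2})\sum_{k=t_0}^{t-1}(\|D_k\|+k^{-1/2}).$$
Lemma 2(d) completes the proof. ∎

### D. Proof of Lemma 4

Since $\operatorname{rank}\Gamma\ge2$, there is a column vector $\nu$ with $v\nu=0$ and $\Gamma\nu\ne0$. Fix dyadic $\tau\ge t_0^2$ and put $\omega=\tau^{-1/2}(\log\tau)^{-3}$. Let $\mathcal B_\tau$ be the event that Lemma 2 holds, $2\tau\le T^*$, and $L_{2\tau}\le\sqrt\tau(\log\tau)^{-C_2}$.

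Take $C_2$ large. On $\mathcal B_\tau$, (10) shows that $\bar\theta_k$ varies by at most $\omega$ on $[\tau,2\tau)$. Lemma 2(d) shows that $\|D_k\|\le\omega$ at all but $\tau/10$ of these times. Hence at least a quarter of the pairs
$$(j,k)\in[\tau,5\tau/4)\times[7\tau/4,2\tau)$$
satisfy $\|D_j\|,\|D_k\|\le\omega$.

For such a pair, $\hat\theta_k-\hat\theta_j=O(\omega)$ and $\bar\theta_k-\theta^*=\tilde O(\tau^{-1/8})$. Put $\Delta b=b_k-b_j$ and $\Delta g=g_k-g_j$. The mean value theorem and (9) give
$$\Delta b\,v+\Delta g\,\Gamma=O(\omega)+\tilde O(\tau^{-1/8})(|\Delta b|+\|\Delta g\|).$$
Since $v\ne0$, this implies $\Delta b=\tilde O(\tau^{-1/2})$. Multiplying by $\nu$ then gives
$$|(g_k-g_j)\Gamma\nu|\lesssim\omega.\tag{19}$$

We bound the probability of (19) for a fixed pair. Let $m_k=\sum_{i<k}w_iz_i^\top\Phi^{-1}\Gamma\nu$. By Lemma 2(c), $kg_k\Gamma\nu=m_k+\tilde O(\tau^{7/18})$.

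Realize the $w_i$ as Brownian increments. By the Dambis–Dubins–Schwarz theorem, $m_k-m_j$ is a standard Brownian motion $W$, independent of $\mathcal F_j$, evaluated at time
$$\sigma^2\sum_{i=j}^{k-1}(z_i^\top\Phi^{-1}\Gamma\nu)^2.$$
On $\mathcal B_\tau$ this time equals $c_0(k-j)+\tilde O(\tau^{8/9})$, for a constant $c_0>0$. Outside probability $1/\tau$, replacing it by $c_0(k-j)$ changes $W$ by $\tilde O(\tau^{4/9})$.

Thus (19) confines $W(c_0(k-j))$ to an $\mathcal F_j$-measurable interval of length $O(\tau\omega)$. This has probability $O(\log^{-3}\tau)$. Markov's inequality, applied to the number of pairs, gives $\mathbb P(\mathcal B_\tau)\lesssim\log^{-3}\tau$. The sum over dyadic $\tau\ge t_0^2$ tends to zero. For general $t$, choose $\tau$ with $2\tau\le t<4\tau$. ∎

### E. Proof of Lemma 5

Write $\psi_k=\psi(\bar\theta_k)$, and let $\Psi_k$ be the derivative of $\psi$ at $\bar\theta_k$. By (10) and Lemma 2(c),
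$$(k+1)\psi_{k+1}-k\psi_k=\psi_k+\Psi_k[D_k]+\Psi_k[D_k(z_kz_k^\top\Phi^{-1}-I)]+\tilde O(k^{-1/9}\|D_k\|+t_0/k).$$

The first two terms on the right sum to $\psi(\theta_k)+O(\|D_k\|^2)$. Since $\psi(\gamma(b_k))=0$, Lemma 2(e) bounds $\psi(\theta_k)$. The definition of $\bar\theta_k$ and Lemma 2(a) give $D_k=\tilde O(k^{-1/8}+t_0/k)$. These two terms are therefore $\tilde O(k^{-1/2}+k^{-1/8}\|D_k\|+t_0/k)$.

For the third term, freeze $\Psi_k$ and $D_k$ on each block. By (17), its sum over a complete block is $\tilde O(\sum_k k^{-1/18}\rho_k)$. Summing from $t_0$ gives
$$t\psi_t=\tilde O\Big(t_0+\sqrt t+\sum_{k=t_0}^{t-1}k^{-1/18}\|D_k\|\Big).$$
Here $t_0\lesssim S_t$. The terms with $k\le S_t$ contribute $O(S_t)$. By (12), the others contribute $\tilde O(S_t^{3/2-1/18})=\tilde O(S_t^{13/9})$. Now apply Lemma 2(e). ∎

### F. Proof of Lemma 6

Constants in this proof may depend on $\varepsilon$. Put
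$$a=1-\varepsilon/4,\quad \zeta_t=s^{3/2-\varepsilon}/t,\quad F_t=(X_t^2+\zeta_t^2)^{1/2},\quad t_2=\lceil s^{2+\varepsilon_1}\rceil,\quad \bar x=s^{-1/2-\varepsilon_1/2}.$$
Start at $t_1$, under the hypotheses of the lemma. Stop when $F_t>\bar x$, when $S_t>5s$, or at $t_3$. Also stop if one of the adapted bounds in Lemma 2, Lemma 5 or (12) fails, which does not happen on $\Omega$. All sums below end at this stopping time.

Before stopping, Lemma 5 gives $\|D_t\|\lesssim F_t$. By (12),
$$\sum e_t^2\le\max|e_t|\sum|e_t|=\tilde O(s^{1-\varepsilon_1/2}),\qquad \sum(b_te_t)^2=o(1).\tag{20}$$
So $S_t$ does not reach $5s$. It remains to bound the probability that $F_t$ exceeds $\bar x$.

*Step 1: a one-step inequality.* For $f(x)=(x^2+\zeta_t^2)^{a/2}$, at $x=X_t$,
$$|f'|\le F_t^{a-1},\qquad f''=aF_t^{a-2}\big[-(1-a)+(2-a)\zeta_t^2/F_t^2\big],\qquad |f'''|\lesssim F_t^{a-3}.$$
In (11), $|\kappa_t|\lesssim F_t\|z_t\|/s$ and $\mu_t=\tilde O(F_t/s)$. The expected third-order Taylor remainder is therefore $\tilde O(s^{-3})F_t^a\le F_t^a/t$. The event $|w_t|>\sqrt s$ contributes negligibly. Since $\zeta_{t+1}\le\zeta_t$,
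$$\mathbb E[F_{t+1}^a\mid\mathcal F_t]\le(1+1/t)F_t^a+CF_t^{a-1}|\mu_t|-c\varepsilon F_t^{a-2}\kappa_t^2+\tilde O(\zeta_t^a/s^2).$$
Insert the bound on $\mu_t$ from (11). Use the negative term and Young's inequality to absorb the factor $|\kappa_t|$. We obtain
$$\begin{gathered}\mathbb E[F_{t+1}^a\mid\mathcal F_t]\le(1+k_t)F_t^a+\tilde O(\zeta_t^a/s^2),\\ k_t=C\big[(b_te_t)^2+(g_tz_t)^2+(1+\|z_t\|^2)/t\big].\end{gathered}\tag{21}$$
Since $\sum\zeta_t^a/s^2\lesssim s^{-a(1/2+\varepsilon)}(t_3/s^2)^{1-a}$, we also have
$$F_{t_1}^a+\sum\zeta_t^a/s^2\lesssim s^{-a/2-\varepsilon/2}.\tag{22}$$

We use the following maximal inequality, in the manner of [18]. Suppose $U_t,k_t,j_t$ are nonnegative and adapted, and $\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1+k_t)U_t+j_t$. Then
$$\mathbb P\Big(\exists t:\ U_t\ge u,\ \ U_{\rm start}+\sum_{i<t}j_i\le\bar j,\ \ \sum_{i<t}k_i\le\bar k\Big)\le e^{\bar k}\,\bar j/u.\tag{23}$$
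To see this, stop $U_t/\prod_{i<t}(1+k_i)+\bar j-U_{\rm start}-\sum_{i<t}j_i$ before either budget is exceeded. The result is a nonnegative supermartingale that starts at $\bar j$.

*Step 2: the interval $[t_1,t_2]$.* On this interval, $\sum h_t$ and $\sum(1+\|z_t\|^2)/t$ are $O(\varepsilon_1\log s)$. To bound $\sum(g_tz_t)^2$, put $Q_t=g_tZ_tg_t^\top$. It satisfies
$$Q_{t+1}-Q_t=\frac{h_tw_t^2+2w_tg_tz_t-(g_tz_t)^2}{1+h_t}.$$
While $h_t\le1$, a Gaussian integral shows that
$$\exp\Big(\frac{Q_t}{4\sigma^2}+\sum_{i=t_1}^{t-1}\Big[\frac{(g_iz_i)^2}{12\sigma^2(1+h_i)}-h_i\Big]\Big)$$
is a supermartingale. By the tail bound in (P4) and $Z_{t_1}\asymp t_1I$, we have $Q_{t_1}\lesssim\varepsilon_1\log s$ outside probability $O(s^{-\varepsilon_1})$.

Hence, outside probability $O(s^{-\varepsilon_1})$,
$$\sum_{t<t_2}k_t\le C_3\varepsilon_1\log s,$$
where $C_3$ does not depend on $\varepsilon_1$. Choose $\varepsilon_1\le\varepsilon/4$ with $C_3\varepsilon_1\le\varepsilon/8$. By (21)–(23), $F_t^a\le s^{-a/2-\varepsilon/4}<\bar x^a$ on $[t_1,t_2]$, outside a further probability $\tilde O(s^{-\varepsilon/8})$.

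*Step 3: the interval $[t_2,t_3]$.* Keep only $C(b_te_t)^2$ in the multiplier of (21). Its sum is $o(1)$ by (20). Treat the rest of $k_tF_t^a$, which is $\tilde O(F_t^a/t)$, as an additive term.

By Lemma 2(e) and (12), $\sum F_t=\tilde O(s^{3/2})$. Jensen's inequality on dyadic intervals gives
$$\sum_{t\ge t_2}F_t^a/t=\tilde O\big((s^{3/2}/t_2)^a\big)=\tilde O(s^{-a/2-a\varepsilon_1}).$$
We can therefore apply (23) with $\bar k=1$, $\bar j=\tilde O(s^{-a/2-a\varepsilon_1})$ and $u=\bar x^a$. The probability that $F_t$ exceeds $\bar x$ is $\tilde O(s^{-a\varepsilon_1/2})$. Adding the failure probabilities proves the lemma. ∎

### G. Proof of Lemma 7

We have $r\lesssim\tau\le r^{5/3}$. By Lemma 2(a), $G_{2\tau}-G_\tau=\tilde O(\sqrt\tau)=o(r)$.

Let $|\cdot|_{\rm I}$ and $|\cdot|_{\rm II}$ be the Euclidean norms of a sequence on $[0,\tau)$ and $[\tau,2\tau)$. The Gram matrices of $z$ on both intervals are comparable to $\tau I$. With $\theta=\bar\theta_{2\tau}$, the triangle inequality gives
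$$\sqrt r\le\sqrt{S_{2\tau}}+|(\theta-\theta^*)z|_{\rm I}\lesssim\sqrt{S_{2\tau}}+|(\theta-\theta^*)z|_{\rm II}\le2\sqrt{S_{2\tau}}+o(\sqrt r).$$
Thus $S_{2\tau}\gtrsim r$. Lemma 2(a) now gives the stated bound on $G_t$.

Put $n=\lceil r^{11/6}\rceil$. For $k\ge n$, Cauchy–Schwarz gives
$$\|\bar\theta_k-\theta^*\|\lesssim\frac{\sqrt{\tau r}+\sqrt{k(G_k-r)}}{k}=\tilde O(r^{-1/2}).\tag{24}$$
For $t$ in the stated range, (8) then gives $S_t=(1+o(1))r$.

Fix such a $t$, and set $\Delta=S_t-S_n$ and $m=\max_{n\le k\le t}\|\theta_k-\theta_n\|$. Since $D_n=\tilde O(r^{-1/2})$, applying (8) with $\theta=\theta_n$ at times $n$ and $t$ yields
$$\Delta=\tilde O(r^{5/6}+tm^2).$$
Also $\Delta\lesssim r$. By (10), (P4) and Cauchy–Schwarz, $b_k-b_n=\tilde O((1+\sqrt\Delta)/r)$ for $n\le k\le t$. Using (9), (24) and Lemma 2(b),
$$m=\tilde O(\sqrt\Delta/r+r^{-11/12})=\tilde O(r^{-7/12}+r^{-\varepsilon_1/2}m).$$
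Hence $m=\tilde O(r^{-7/12})$ for large $r$.

Finally, the definition of $\bar\theta_t$ gives $\|\bar\theta_t-\theta_n\|\lesssim(n/t)\|D_n\|+m=\tilde O(r^{-7/12})$. The same bound holds for $D_t$, and for $X_t$ by Lemma 2(e). ∎

### H. Proof of Lemma 8

We use the Bayesian embedding of [19], [5]. Give $\vartheta$ the prior $\mathcal N(0,\sigma^2I)$. The input rule does not depend on $\vartheta$, so the posterior at time $t$ is Gaussian with covariance $\sigma^2(I+V_t)^{-1}$.

When $V_t\succeq I$, the posterior variance of $\beta$ is at least $\sigma^2/(2S_t)$. Both $\hat\beta_t$ and $S_t$ are functions of the data. Under the joint law,
$$\mathbb P\big(V_t\succeq I,\ |b_t|\sqrt{S_t}<(\log t)^{-3}\big)\lesssim(\log t)^{-3}.$$

For $t_0=2^i$, let $p_i(\vartheta)$ be the probability, for the fixed plant $\vartheta$, that this event occurs at some dyadic $t\ge t_0$. Its prior mean is $O(i^{-2})$. Therefore $\sum_ip_i(\vartheta)<\infty$, and so $p_i(\vartheta)\to0$, for Lebesgue-almost every $\vartheta$. By (P1), w.h.p. $V_t\succeq I$ for all $t\ge t_0$, which completes the proof. ∎
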